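# Reveal or obfuscate? Undecidability of the advantage from partial reputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a leader tell whether she gains from being learned imperfectly? We study bimatrix games in which the follower best-responds to $N$ independent samples of the leader's commitment, breaking ties in her favor and then by index. Muthukumar and Sahai showed that her advantage over the Stackelberg payoff is $O(1/\sqrt N)$. We show that no algorithm recognizes the games in which this bound can be improved, once the follower's payoffs may involve one irrational number such as $\sqrt2$. For a fixed follower matrix with 114 rows, and integer leader payoffs as input, two cases cannot be told apart. In the first, a pure Stackelberg commitment is uniquely optimal for every $N$. In the second, optimal commitments converge to a fair coin and gain $\Theta(1/\sqrt N)$. With small integer payoffs for both players and $m$ leader actions, the first gain can be delayed beyond a tower of $m-5$ twos. Our games are non-generic, and decidability for rational payoffs remains open.

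## 1 Introduction

A leader whose commitment is learned from her past plays can make herself easy to learn, or she can randomize and hope to profit from the follower's errors. Muthukumar and Sahai [2017, 2019] ask which she prefers. They construct learnable commitments that approach the Stackelberg payoff $f_\infty^*$. They also bound the best payoff $f_N^*$ available with $N$ observations:

$$f_N^*\le f_\infty^*+O(1/\sqrt N).\tag{1}$$

In their zero-sum example the advantage decays exponentially, and they interpret (1) as confining it to sample sizes that are small relative to the dimension of the game.

This suggests two refinements. One could try to identify the games in which the error term in (1) can be reduced or removed. One could also seek a sample size by which any advantage must have appeared. We show that neither can be done computably for payoffs in $\mathbb Z[\sqrt2]$. For integer payoffs, we show that the sample size in the second refinement must grow at least like a tower function.

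**Related work** An et al. [2012] studied commitment under limited surveillance. Blum et al. [2014] showed that the Stackelberg commitment stays nearly optimal in zero-sum security games. The closest work is that of Muthukumar and Sahai, whose full paper also discusses NP-hardness at a given $N$. Karabag et al. [2023] give upper and lower bounds on the loss caused by a follower's inference. Gan et al. [2023] prove NP-hardness for commitment against an approximately optimal follower. These results concern the size of a gap or the cost of one finite optimization. Ours concern whether an advantage exists at any sample size.

Our reduction starts from Hilbert's tenth problem. The plan of turning a Diophantine equation into a sign question about a real function, with a fast-growing penalty to control errors, is due to Richardson [1968]. He detects integers with the sine function. We use continued fractions instead, through Klein's classical view of convergents as vertices of a lattice hull. Hieronymi et al. [2019] also use convergents, to prove hardness for integer linear inequalities with an irrational slope. For slope $\sqrt2$, however, the first-order theory of such inequalities is decidable (Hieronymi [2019]). The sampling probabilities are therefore essential to our argument.

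**Problem formulation** We use the model of Muthukumar and Sahai. The leader and follower have $m\times n$ payoff matrices $A$ and $B$, with columns $a_j$ and $b_j$. At a point $y$ of the simplex $\Delta_m$, the response $j^*(y)$ maximizes $\langle y,b_j\rangle$. Ties go to the largest $\langle y,a_j\rangle$. To complete the rule, we send any remaining tie to the lowest index.

Let $K$ be the vector of action counts in $N$ independent draws from the commitment $x$. Define

$$f_\infty(x)=\langle x,a_{j^*(x)}\rangle,\qquad f_N(x)=\mathbb E\,\langle x,a_{j^*(K/N)}\rangle,$$

and let $f_\infty^*$ and $f_N^*$ be their maxima over $\Delta_m$.

A game is *fully inducible* if every follower action is the unique best response on some nonempty open subset of $\Delta_m$. All our games have this property, so no best-response region is lower-dimensional.

We write $\mathbb N=\{0,1,\dots\}$, $|y|=\sum_i y_i$ and $\gamma^\pm=\max(\pm\gamma,0)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

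## 2 Main results (an example, two theorems and one construction)

**How obfuscation pays** Consider the elementary zero-sum game with leader actions $H,T$ and columns $a_1=(0,0)$, $a_2=(1,-1)$. Its Stackelberg payoff is zero. The follower chooses column 2 when he has seen fewer heads than tails. A coin with $x_H-x_T=\tau/\sqrt N$, where $\tau>0$, therefore earns $(\tau\bar\Phi(\tau)+o(1))/\sqrt N$.

Our games add rarely played actions to this example. Their observed counts determine whether the follower's mistake rewards the leader or a nearby outcome penalizes her. We distinguish two behaviors.

- A game *rewards revealing at $N$* if the pure commitment $H$ is the unique maximizer of $f_N$, and $f_N^*=f_\infty^*$.
- A game *eventually rewards obfuscation* if there are $c,C>0$ such that, for all large $N$,
$$c/\sqrt N\le f_N^*-f_\infty^*\le C/\sqrt N,$$
and every maximizer of $f_N$ is within $C/\sqrt N$ of the fair coin on $\{H,T\}$.

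In the first case the error term in (1) is unnecessary. In the second its order is exact.

**Undecidability of the advantage** No algorithm separates these two extremes.

**Theorem 1.** *For every irrational $\alpha$ there are a matrix $B$ with 114 rows and entries in $\mathbb Z+\alpha\mathbb Z$, and a computable sequence of integer matrices $A_0,A_1,\dots$, with the following properties under the tie-breaking rule above. Each game $(A_t,B)$ is fully inducible and has $f_\infty^*=0$. Moreover:*

1. *If the $t$-th Turing machine does not halt, the game rewards revealing at every $N\ge1$.*
2. *If it halts, the game eventually rewards obfuscation.*

**Corollary 1.** *Fix this $B$ for $\alpha=\sqrt2$. No algorithm that takes an integer matrix $A$ as input can do any of the following:*

1. *Decide whether $f_N^*>f_\infty^*$ for some $N$.*
2. *Decide whether $f_N^*\le f_\infty^*+o(1/\sqrt N)$.*
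3. *Approximate the limit of the optimal commitments within $\ell_1$ distance $1/3$, given that the limit exists.*
4. *Always output a number $N_0$ such that, if an advantage exists at some $N$, one exists at some $N\le N_0$.*

**Late advantages with integer payoffs** Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 2.** *For every $m\ge8$ there is a fully inducible game with $m$ leader actions, at most $3^{m-2}$ follower actions, and integer payoffs of absolute value at most $4m$, with the following behavior under the same tie-breaking rule. It rewards revealing at every $N\le\mathrm{tow}(m-5)$, and it eventually rewards obfuscation. For $m=10$, it rewards revealing at every $N\le10^{10^{17}}$.*

**From generating functions to games** Both theorems come from one construction. Let $\mathcal L$ be a finite set of nonconstant affine functions on $\mathbb R^d$. Their zero sets cut $\mathbb R^d$ into open cells.

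A *step function* $g$ assigns an integer to each cell, subject to one condition: for each $u\in\mathbb N^d$, all cells whose closure contains $u$ have the same value. We denote that value by $g(u)$. The *generating function* of $g$ is

$$G(\lambda)=\sum_{u\in\mathbb N^d}g(u)\frac{\lambda^u}{u!},\qquad\lambda\in\mathbb R_{\ge0}^d,$$

in multi-index notation. Call $g$ *admissible* if, for some $R>0$, the hyperplanes $u_i=R$ are among the zero sets and $g$ vanishes wherever all coordinates exceed $R$.

**Proposition 1.** *Let $g$ be admissible, with $|g|\le W$ for an integer $W\ge1$. There is a fully inducible game with $d+4$ leader actions and $f_\infty^*=0$ such that:*

*(a) If $G(\lambda)\le0$ whenever $|\lambda|\le N$, the game rewards revealing at $N$.*

*(b) If $G$ is positive somewhere, the game eventually rewards obfuscation.*

*The entries of $A$ are integers in $[-7W,W]$. The matrix $B$ depends only on $\mathcal L$ and $R$. Its entries are integer combinations of 1 and the coefficients of the functions in $\mathcal L$.*

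Part (a) is exact at each finite $N$. For Theorem 2 we choose a $G$ that becomes positive very late. For Theorem 1 we show that one irrational slope lets $G$ encode a Diophantine equation.

**Scope of the results** Inequality (1) still limits the size of every advantage, and our constant $c$ can be extremely small. The theorems concern the existence of an advantage, its rate, and the form of the optimal commitment. They do not obstruct approximating the payoff to fixed accuracy.

The construction uses ties and has many Stackelberg commitments, whereas a generic game has only one (Bulinski et al. [2026]). We do not settle decidability for rational payoffs or for zero-sum games.

## A Proofs

### A.1 The game of Proposition 1

The leader has coin actions $H,T$, *markers* $M_0,M_1$, and *counters* $1,\dots,d$. Markers and counters are called *rare*. Define the linear forms

$$\mu(y)=y_{M_0}+y_{M_1},\qquad s(y)=\mu(y)+\sum_{i=1}^d y_i,\qquad D(y)=2y_H-|y|+y_{M_1}.$$

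On the simplex, $|D(x)|\le1$ and $D(x)\le x_H-x_T$.

**The follower** Take the linear forms

$$3y_H-|y|,\quad D,\quad 2D-3\mu,\quad 2D-5\mu,\quad\text{and}\quad\mu\,L(y_1/\mu,\dots,y_d/\mu)\ \text{ for }L\in\mathcal L.$$

Their zero sets cut the relative interior of the simplex into open *chambers*. The follower has one action for each chamber $\sigma$. If the form $\ell$ has sign $\sigma_\ell$ there, set

$$\langle y,b_\sigma\rangle=\sum_\ell\sigma_\ell\,\ell(y).$$

This is at most $\sum_\ell|\ell(y)|$, with equality exactly on the closure of $\sigma$. The closures cover the simplex, so the best responses at $y$ are the chambers whose closure contains $y$. In particular, the game is fully inducible.

Call a chamber *far* if $y_i>R\mu(y)$ on it for every counter $i$. Give the far chambers the lowest indices.

**The leader** On a chamber $\sigma$, the point $(y_1,\dots,y_d)/\mu(y)$ stays in one cell of $\mathcal L$. Write the value of $g$ on that cell as $W\gamma$, so $|\gamma|\le1$. Set

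$$\langle x,a_\sigma\rangle=W\big(v_\sigma(x)-6s(x)\big),$$

where $v_\sigma$ is as follows.

| Location of the chamber | Name | $v_\sigma(x)$ |
|---|---|---|
| $y_H<1/3$ | outer | $-1$ |
| $y_H>1/3$, $D<0$ | prize | $\gamma^+D(x)$ |
| $y_H>1/3$, $0<D<\frac32\mu$ | trap | $-1$ |
| $y_H>1/3$, $\frac32\mu<D<\frac52\mu$ | toll | $-\gamma^-x_T$ |
| $y_H>1/3$, $D>\frac52\mu$ | neutral | $0$ |

The claims about the entries of $A$ and $B$ follow directly. Each $v_\sigma$ is nonpositive on the closure of its own chamber, so $f_\infty\le0$. The pure commitment $H$ elicits a neutral response and earns zero for every $N$, including $N=\infty$. Hence $f_\infty^*=0$.

Fix $x$ and put $V=v_{j^*(K/N)}(x)$, so that $f_N(x)=W(\mathbb EV-6s(x))$. From the table, $|V|\le1$ always, $V\le0$ if $D(K)>0$, and $V=-1$ if $K_H<N/3$.

**Lemma 1.** *If $K_H>N/3$, then:*

1. *$V=0$ if $\mu(K)=0$ or $D(K)>\frac52\mu(K)$.*
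2. *$V=\gamma^+D(x)$ if $\mu(K)\ge1$ and $D(K)\le0$.*
3. *$V=-1$ if $0<D(K)<\frac32\mu(K)$.*
4. *$V=-\gamma^-x_T$ if $\mu(K)=1$ and $D(K)=2$.*

*Here $|\gamma|\le1$, and $\gamma=g(K_1,\dots,K_d)/W$ when $\mu(K)=1$. If $K_H=N/3$, either the same conclusions hold or $V=-1$.*

*Proof.* Put $y=K/N$. The value of $\gamma$ when $\mu(K)=1$ follows from the definition of a step function. Only two cases cannot be read from the table.

Suppose $\mu(y)>0$ and $D(y)=0$. If $y_H>1/3$, the best responses are prizes and traps. Moving a little mass from $H$ to $T$ shows that a prize is among them. Prizes have $v_\sigma(y)=0>-1$, so a prize is selected. If $y_H=1/3$, the selected chamber is a prize or has $v_\sigma=-1$.

Suppose $\mu(y)=0$ and $y_H\ge1/3$. Arbitrarily near $y$ there are points $y'$ with $\mu(y')=0$, $y'_H>1/3$, $D(y')\ne0$ and all counters positive. Every chamber touching such a point is far and is a prize or neutral, so it has $v_\sigma\equiv0$. There are finitely many chambers, so one of these touches $y$.

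That chamber attains the largest possible value, $v_\sigma(y)=0$. The index rule therefore selects a far chamber with $v_\sigma(y)=0$. On every far chamber $v_\sigma$ is identically $0$ or identically $-1$. Hence $V=0$. ∎

### A.2 Proof of Proposition 1(a)

Let $x_H<1$. We must show $f_N(x)<0$.

The event $K_H=0$ has positive probability and gives $V=-1$. If $D(x)\le0$, then $V\le0$ always, and we are done. So assume $D(x)>0$, which implies $x_H>x_T$.

**Step 1: a pointwise bound.** Call the rare counts *live* if exactly one marker was seen and it was $M_b$ with $b\equiv N\pmod 2$. When $\mu(K)=1$, the integer $D(K)=2K_H-N+K_{M_1}$ is even exactly in the live case. Define the following functions of the rare counts:

$$r=\Big\lfloor\frac{N-K_{M_1}}2\Big\rfloor,\qquad(\theta,\psi)=\begin{cases}(0,0)&\text{if no marker was seen},\\(\gamma^+,\gamma^-)&\text{if live, where }\gamma=g(K_1,\dots,K_d)/W,\\(1,1)&\text{otherwise.}\end{cases}$$

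Then $D(K)\le0$ means $K_H\le r$, and $D(K)\in\{1,2\}$ means $K_H=r+1$. In the third case above, $K_H=r+1$ implies $0<D(K)<\frac32\mu(K)$, because either $\mu(K)=D(K)=1$ or $\mu(K)\ge2$. Lemma 1 therefore gives

$$V\le U:=(x_H-x_T)\,\theta\,\mathbf 1\{K_H\le r\}-x_T\,\psi\,\mathbf 1\{K_H=r+1\}.$$

The inequality is strict when $K_H=0$. It remains to prove $\mathbb EU\le6s(x)$.

**Step 2: adding one sample.** Let $K'$ count $N+1$ draws from $x$, and let $\mathbf e_i$ denote a unit vector. Comparing multinomial probabilities gives the standard identity

$$(N+1)\,x_i\,\mathbb E\Psi(K)=\mathbb E\big[K_i'\,\Psi(K'-\mathbf e_i)\big]$$

for any function $\Psi$. Apply it with $i=H$ and $i=T$, neither of which changes the rare counts. Evaluate the same functions $r,\theta,\psi$ at the rare counts of $K'$. Then

$$(N+1)\,\mathbb EU=\mathbb E\big[\theta K_H'\mathbf 1\{K_H'\le r+1\}-\theta K_T'\mathbf 1\{K_H'\le r\}-\psi K_T'\mathbf 1\{K_H'=r+1\}\big]=E_1+E_2,$$

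where

$$E_1=\mathbb E\big[(K_H'-K_T')\big(\theta\mathbf 1\{K_H'\le r\}+\psi\mathbf 1\{K_H'=r+1\}\big)\big],$$

$$E_2=\mathbb E\big[(\theta-\psi)K_H'\mathbf 1\{K_H'=r+1\}\big].$$

If $K_H'\le r+1$, then

$$K_H'-K_T'=2K_H'-(N+1)+s(K')\le s(K')+1.$$

Also $\theta=\psi=0$ unless $s(K')\ge1$. Hence $E_1\le2\,\mathbb Es(K')=2(N+1)s(x)$.

**Step 3: Poisson approximation.** The difference $\theta-\psi$ equals $\gamma$ on live counts and zero elsewhere. On live counts, $r+1$ equals $h:=\lfloor N/2\rfloor+1$. Put $N'=N+1-h=\lceil N/2\rceil$, so that $h\le2N'$.

Given $K_H'=h$, the number of rare draws is $\mathrm{Bin}(N',\pi)$, where $\pi=s(x)/(1-x_H)$. The total variation distance between $\mathrm{Bin}(N',\pi)$ and $\mathrm{Poisson}(N'\pi)$ is at most $\pi$ (Barbour and Hall [1984]). Given their number, the rare draws have independent, identically distributed types. So the rare counts are within total variation $\pi$ of independent Poisson variables with means $N'x_i/(1-x_H)$.

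Let $\lambda$ list these means for the counters. Then $|\lambda|\le N$, and under the Poisson law

$$\mathbb E[\theta-\psi]=\Pr(\text{live})\,e^{-|\lambda|}G(\lambda)/W\le0.$$

Since $|\theta-\psi|\le1$, the true conditional expectation is at most $2\pi$. Therefore

$$E_2\le2\pi h\Pr(K_H'=h)=2s(x)\,h\,\frac{N+1}{N'}\Pr(K_H=h)\le4(N+1)s(x).$$

Adding the two bounds gives $\mathbb EU\le6s(x)$. ∎

### A.3 Proof of Proposition 1(b)

Suppose $G(\lambda)>0$. Let $Z$ have independent Poisson coordinates with means $\lambda$, and put $m_\pm=\mathbb Eg(Z)^\pm/W$. Then $m_+>m_-\ge0$. Since $\tau\bar\Phi(\tau)/\varphi(\tau)\to1$ as $\tau\to\infty$, we can fix $\tau>0$ with

$$c_0:=\tau\bar\Phi(\tau)m_+-\varphi(\tau)m_->0.$$

Fix a small $\delta>0$. For large $N$, take $b\in\{0,1\}$ with $b\equiv N\pmod2$, and set

$$x_H=\frac12+\frac{\tau}{2\sqrt N},\qquad x_{M_b}=\frac\delta N,\qquad x_{M_{1-b}}=0,\qquad x_i=\frac{\lambda_i}N.$$

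Put the remaining mass on $T$. Then $\sqrt N D(x)\to\tau$, $x_T\to1/2$ and $s(x)=O(1/N)$.

The events $K_H\le N/3$ and $s(K)>N/2$ have exponentially small probability. Since $|V|\le1$, they do not affect the estimates below. The vector $(\mu(K),K_1,\dots,K_d)$ converges in total variation to independent Poisson variables with means $(\delta,\lambda)$.

Given the rare counts, $K_H$ is binomial with $N-s(K)$ trials and success probability $x_H+O(1/N)$. For fixed rare counts, the central and local limit theorems give

$$\Pr(K_H\le r\mid\text{rare counts})\to\bar\Phi(\tau),\qquad\sqrt N\Pr(K_H=r+1\mid\text{rare counts})\to2\varphi(\tau).$$

For large $N$ and $s(K)\le N/2$, every atom of this conditional law is at most $C_1/\sqrt N$, with $C_1$ an absolute constant.

Now split $\mathbb EV$ by the number of markers and apply Lemma 1.

- Outcomes with no marker contribute zero.
- Outcomes with one marker are live. By bounded convergence, they contribute $(\delta e^{-\delta}c_0+o(1))/\sqrt N$.
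- With two or more markers, $V\ge0$ unless $0<D(K)\le\frac52\mu(K)$. This allows at most $\frac52\mu(K)$ values of $K_H$. Also $\mathbb E[\mu(K)\mathbf 1\{\mu(K)\ge2\}]\le\mathbb E[\mu(K)(\mu(K)-1)]\le\delta^2$. These outcomes therefore contribute at least $-\frac52C_1\delta^2/\sqrt N$.

Consequently

$$\liminf_{N\to\infty}\sqrt N f_N^*\ge W\big(\delta e^{-\delta}c_0-\tfrac52C_1\delta^2\big),$$

which is positive for small $\delta$.

For the remaining claims, let $x$ be arbitrary. The variable $D(K)$ is a sum of $N$ independent terms in $[-1,1]$, each with mean $D(x)$. Only prizes can give $V>0$, so Hoeffding's inequality yields

$$f_N(x)\le W\big(D(x)^+e^{-ND(x)^2/2}-6s(x)\big).$$

Thus $f_N^*\le W/\sqrt N$. Moreover, $f_N(x)\ge c/\sqrt N$ forces $0<D(x)=O(1/\sqrt N)$ and $s(x)=O(1/\sqrt N)$. Every optimal commitment is therefore within $O(1/\sqrt N)$ of the fair coin. ∎

### A.4 Proof of Theorem 2

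Let $d=m-4$ and $\mathcal L=\{2u_i-1,\ 2u_i-3:i\le d\}$. In one variable, the indicators of $u<1/2$, of $1/2<u<3/2$, and of the whole line have generating functions $1$, $\lambda$ and $e^\lambda$. Taking products and sums gives a step function with

$$G(\lambda)=\prod_j\lambda_j-\prod_{j\ne1}\lambda_j-\sum_{i=1}^{d-1}e^{\lambda_i}\prod_{j\ne i,i+1}\lambda_j.$$

The $d+1$ indicators have disjoint supports, because the last coordinate below $1/2$ is respectively absent, coordinate 1, or coordinate $i+1$. So we may take $W=1$. The function is admissible with $R=3/2$.

The resulting game has at most $2\cdot4\cdot3^d\le3^{m-2}$ chambers. Adding the absolute coefficients of the forms in A.1 bounds the entries of $B$ by $4d+14\le4m$. The entries of $A$ lie in $[-7,1]$.

We have $G(\lambda)>0$ exactly when all coordinates are positive and

$$\frac1{\lambda_1}+\sum_{i=1}^{d-1}\frac{e^{\lambda_i}}{\lambda_i\lambda_{i+1}}<1.\tag{2}$$

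This holds for $\lambda_1=2d$ and $\lambda_{i+1}=2de^{\lambda_i}$, so Proposition 1(b) applies.

Define $T_1=1$ and $T_{i+1}=e^{T_i}/T_i$. Since $e^z/z$ increases on $[1,\infty)$, inequality (2) forces $\lambda_i>T_i$ for every $i$. Proposition 1(a) therefore applies to every $N\le T_d$.

Direct calculation gives $T_3>5.5$, $T_4>44$, $T_5>2.9\cdot10^{17}$ and $T_6>10^{10^{17}}$. Finally, $T_4>\mathrm{tow}(3)$, and $e^z/z\ge2^z$ for $z\ge10$. Hence $T_d>\mathrm{tow}(d-1)$ for all $d\ge4$. ∎

### A.5 Simulating polynomial weights

Generating functions of step functions include the integer polynomials and the exponentials $e^{\lambda_i}$. They are closed under integer linear combinations and under products in disjoint sets of variables. They are also closed under partial differentiation, which shifts the step function by a unit vector.

Let $S\subseteq\mathbb N^k$ be a set whose indicator is given by a step function. For an integer polynomial $P$, define

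$$F_P(\lambda,\lambda')=\sum_{u\in S}P(u)\frac{\lambda^u\lambda'^u}{(u!)^2},\qquad\lambda,\lambda'\in\mathbb R_{\ge0}^k.$$

The function $F_1$ is generated by the step function $\mathbf 1_S(u)\prod_i\mathbf 1\{|u_i-u_i'|<1/2\}$. In general $P(u)$ is unbounded, so $F_P$ need not come from a step function. We can still simulate its positivity.

**Lemma 2.** *Fix $S$ and an integer $\kappa\ge1$. From any $P$ of degree at most $\kappa$, one can compute an admissible step function in $3k+2$ variables whose generating function $G$ is positive somewhere if and only if $F_P$ is. The set $\mathcal L$ and the number $R$ depend only on $S$ and $\kappa$. If $S$ is defined with coefficients in $\mathbb Z+\alpha\mathbb Z$, so is $\mathcal L$.*

*Proof.* Expand $P(u)=\sum_{|\beta|\le\kappa}c_\beta(u)_\beta$ in falling factorials. The coefficients $c_\beta$ are integers. With new variables $z\in\mathbb R_{\ge0}^k$, set

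$$\widetilde F(\lambda,\lambda',z)=\sum_\beta c_\beta z^\beta\,\partial_\lambda^\beta F_1(\lambda,\lambda').$$

At $z=\lambda$ this equals $F_P$. Put

$$\Lambda=|\lambda|+|\lambda'|,\qquad Y=(1+|z|)^\kappa,\qquad C_0=\sum_\beta|c_\beta|,\qquad C=2kC_0\kappa^{\kappa+1}.$$

With two further variables $\eta,\rho\ge0$, define

$$G=\eta\rho\,\widetilde F-CY\Big[(\eta^2\rho+1)e^\Lambda+e^\rho\|z-\lambda\|_2^2\Big].\tag{3}$$

Each term is an integer polynomial multiplied by $\partial_\lambda^\beta F_1$, $e^\Lambda$ or $e^\rho$, and in each case the two factors use disjoint variables. So $G$ is generated by a step function.

The hyperplanes needed are those of $F_1$ shifted by vectors $\beta$ with $|\beta|\le\kappa$, together with a fixed finite set of coordinate hyperplanes at half-integers. Every term has degree at most $\kappa+2$ in $z_1$, so adding the hyperplanes for $R=\kappa+3$ makes the function admissible. It is a computable integer combination of a fixed finite list of step functions. This proves the structural claims.

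If $F_P(\lambda,\lambda')>0$, take $z=\lambda$ and $\eta=\rho^{-1/2}$. Then $G=\sqrt\rho\,F_P-2CYe^\Lambda$, which is positive for large $\rho$.

Conversely, suppose $F_P\le0$ everywhere. Let $X,X'$ have independent Poisson coordinates with means $\lambda,\lambda'$. Then

$$0\le\partial_\lambda^\beta F_1\le e^\Lambda\Pr(X'=X+\beta)\le e^\Lambda\min\{1,\sqrt{2k/\Lambda}\}.\tag{4}$$

For the last inequality, condition on all coordinates except one with mean at least $\Lambda/(2k)$. Every atom of a Poisson variable with mean $a>0$ is at most $a^{-1/2}$ (see Barbour et al. [1992], Appendix).

If $\rho=0$, then $G\le0$ directly. If $\Lambda\ge\rho/8>0$, inequality (4) gives

$$\eta\rho\widetilde F\le4\sqrt k\,C_0Ye^\Lambda\eta\sqrt\rho\le CY(\eta^2\rho+1)e^\Lambda,$$

so $G\le0$ again.

Finally, let $\Lambda<\rho/8$. Changing one factor at a time gives

$$|z^\beta-\lambda^\beta|\le\kappa Y(1+\Lambda)^\kappa\|z-\lambda\|_2\le\kappa^{\kappa+1}Ye^\Lambda\|z-\lambda\|_2.$$

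Together with (4) and $F_P\le0$, this yields $\widetilde F\le CYe^{2\Lambda}\|z-\lambda\|_2$. By the arithmetic–geometric mean inequality,

$$\eta\rho\widetilde F\le CY\eta\rho e^{\rho/4}\|z-\lambda\|_2\le\frac{CY}2\Big(\eta^2\rho+\rho e^{\rho/2}\|z-\lambda\|_2^2\Big).$$

Since $\rho\le e^{\rho/2}$, the penalty in (3) is at least this large. Hence $G\le0$. ∎

### A.6 Concentrating on a chosen integer

This is the only step that needs irrationality. Since $\alpha$ and $-\alpha$ generate the same group $\mathbb Z+\alpha\mathbb Z$, assume $\alpha>0$. Define

$$S_0=\{(p,q,a,b)\in\mathbb N^4:\ 0<a-\alpha b<p-\alpha q,\ \ b>q+\tfrac12\},\qquad\nu=pb-qa.$$

At a lattice point, equality in one of the first two inequalities forces $(a,b)=(0,0)$ or $(a,b)=(p,q)$. Both strictly violate the third inequality, which itself never holds with equality. So the indicator of this system is a step function.

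On $S_0$, the value $\nu$ is a positive integer, because

$$\nu=b(p-\alpha q)-q(a-\alpha b)\ge(b-q)(p-\alpha q)>0.\tag{5}$$

**Lemma 3.** *For all integers $w,J\ge1$ and every $\delta\in(0,1)$, there are $u^*\in S_0$ with $\nu(u^*)=w$, and $\xi\in\mathbb R_{>0}^4$, such that the weights $\omega(u)=\xi^u/u!$ satisfy*

$$\sum_{u\in S_0\setminus\{u^*\}}\nu(u)^J\,\frac{\omega(u)}{\omega(u^*)}\le\delta.\tag{6}$$

*Proof.* Let $p^*/q^*>\alpha$ be a continued-fraction convergent of large index, and put $\epsilon=p^*-\alpha q^*$. Let $p_-/q_-$ and $p_+/q_+$ be the preceding and following convergents. We use these standard facts (Niven et al. [1991], Chapter 7):

- The two neighbors are distinct and smaller than $\alpha$, and $q_\pm p^*-p_\pm q^*=1$.
- We have $q^*\le q_+$ and $1/(2q_+)<\epsilon<1/q_+$.
- A nonzero integer pair $(a,b)$ with $|a-\alpha b|<\epsilon$ has $|b|\ge q_+$.

**Step 1: the target.** The integer solutions of $p^*b-q^*a=w$ form a progression with step $(p^*,q^*)$. Along it, $a-\alpha b$ changes in steps of $\epsilon$. Choose the solution $(a^*,b^*)$ with $a^*-\alpha b^*=\vartheta\epsilon$ and $0<\vartheta\le1$. The case $\vartheta=1$ would give $(a^*,b^*)=(p^*,q^*)$ and $w=0$, so $\vartheta<1$.

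The identity in (5) gives $b^*=w/\epsilon+\vartheta q^*$. Therefore

$$q_+<b^*\le(2w+1)q_+,$$

and $u^*=(p^*,q^*,a^*,b^*)$ lies in $S_0$. For $\zeta\ge0$, set

$$\xi=\big(e^{-\zeta(q_++q_-)},\ e^{\zeta(p_++p_-)},\ a^*,\ b^*\big).$$

**Step 2: points with $(p,q)=(p^*,q^*)$.** Their weights relative to $u^*$ do not depend on $\zeta$. By the third fact, any two of them have $b$-coordinates at least $q_+$ apart. By the identity in (5), they satisfy $\nu\le b$. Also, $(a^*)^a/a!$ is maximized at $a=a^*$.

Let $X$ be Poisson with mean $b^*$. The contribution of these points to (6) is then at most

$$\frac{\mathbb E\big[X^J\,\mathbf 1\{|X-b^*|\ge b^*/(2w+1)\}\big]}{\Pr(X=b^*)}.$$

By Stirling's formula, Cauchy–Schwarz and the Chernoff bound, this is $O\big((b^*)^{J+1/2}e^{-cb^*}\big)$, where $c>0$ and the constants depend only on $w$ and $J$. Fix a convergent far enough along that it is at most $\delta/2$.

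**Step 3: all other points.** The first two coordinates of $\xi$ contribute the factor $e^{-\zeta L(p,q)}$ to $\omega$, where

$$L(p,q)=(q_+p-p_+q)+(q_-p-p_-q).$$

On $S_0$ we have $p>\alpha q$, so both brackets are positive integers. They are linearly independent forms, so both equal 1 only at $(p^*,q^*)$. Thus $L(p^*,q^*)=2$, and $L\ge3$ at every other pair $(p,q)$ that occurs.

The contribution of these points to (6) is therefore at most $e^{-\zeta}$ times its value at $\zeta=0$. That value is finite because of the factorials. Choose $\zeta$ to make the contribution at most $\delta/2$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

We use Matiyasevich's nine unknowns theorem (Jones [1982]; see also Sun [2017], Theorem 1.1(i)). For every recursively enumerable $E\subseteq\mathbb N$, there is an integer polynomial $Q$ such that $t\in E$ if and only if

$$Q(t;w_1,\dots,w_9)=0$$

has a solution in positive integers. Let $E$ be the halting set.

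*Proof of Theorem 1.* Take $S=S_0^9\subseteq\mathbb N^{36}$ and

$$P_t(u^1,\dots,u^9)=1-2Q\big(t;\nu(u^1),\dots,\nu(u^9)\big)^2.$$

Its degree is bounded independently of $t$.

If $t\notin E$, then $P_t\le-1$ on $S$ by (5). Hence $F_{P_t}\le0$ everywhere.

If $t\in E$, choose a solution $(w_1,\dots,w_9)$. Apply Lemma 3 to each $w_i$ with $J=2\deg Q$, obtaining vectors $\xi^1,\dots,\xi^9$. Set $\lambda=\lambda'=(\xi^1,\dots,\xi^9)$. Then

$$\frac{F_{P_t}(\lambda,\lambda')}{F_1(\lambda,\lambda')}=\mathbb E\Big[1-2Q\big(t;\nu(U^1),\dots,\nu(U^9)\big)^2\Big],$$

where the $U^i\in S_0$ are independent, with probabilities proportional to the squares of their weights $\omega$.

Each weight ratio in (6) is below 1, so (6) also holds for the squared weights. It follows that

$$\big|\mathbb E\,\nu(U^i)^j-w_i^j\big|\le\delta(1+w_i^J)\qquad\text{for }0\le j\le J.$$

By independence, the expectation above tends to $1-2Q(t;w)^2=1$ as $\delta\to0$. So $F_{P_t}$ is positive somewhere.

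Lemma 2 now gives admissible step functions $g_t$ in $3\cdot36+2=110$ variables, with a common $\mathcal L$ and $R$. Their generating functions are positive somewhere exactly when $t\in E$. Proposition 1 turns them into games with 114 leader actions, a common matrix $B$, and the stated behavior.

The chambers, their types, and the values of the fixed step functions in Lemma 2 form one finite table that does not depend on $t$. The matrix $A_t$ is obtained from this table by integer arithmetic. So $t\mapsto A_t$ is computable for every fixed $\alpha$. ∎

*Proof of Corollary 1.* An algorithm for item 1 or item 2, applied to $A_t$, would decide whether $t\in E$. So would an algorithm for item 3, since the two possible limits are at $\ell_1$ distance 1.

For item 4, fix $N$. The responses to all empirical distributions can be computed exactly in $\mathbb Q(\sqrt2)$. This gives $f_N$ as an explicit polynomial with integer coefficients, and its positivity at some point of the simplex is decidable (Tarski [1951]). Testing every $N\le N_0$ would then decide whether $t\in E$. ∎
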